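\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,fullpage}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\t{{\scriptscriptstyle\top}}
\newcommand\veps{\varepsilon}
\newcommand\tl{\tilde}
\newcommand\wh{\widehat}
\newcommand\nnz{\operatorname{nnz}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Approximate matrix multiplication by sampling products of entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For matrices $A$ and $B$ with $d$ rows and stable ranks $k_A$ and $k_B$, we
approximate $AB^\t$ to spectral norm error $\veps\|A\|\|B\|$ from
$O(dk_Ak_B/\veps^2)$ sampled products of entries, after linear-time
preprocessing.
Multiplying out column sketches of optimal size takes order
$d^2\max\{k_A,k_B\}/\veps^2$ products.
The new count is optimal among bilinear schemes with rank-one linear forms,
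and a randomly rotated block version lowers it further using fast matrix
multiplication.
\end{abstract}

\section{Introduction}

Let $A \in \R^{d_A\times m}$ and $B \in \R^{d_B\times m}$ be nonzero, and write
$\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.
We want to compute a matrix $\wh{AB^\t}$ such that
\begin{equation} \label{eq:goal}
\Pr\bigl[ \|\wh{AB^\t} - AB^\t\| \leq \veps \|A\|\|B\| \bigr] \geq 1-\delta ,
\end{equation}
where $\veps,\delta\in(0,1)$ are given.
Let $k_A \leq \min\{d_A,m\}$ and $k_B \leq \min\{d_B,m\}$ be upper bounds on the
stable ranks $\|A\|_F^2/\|A\|^2$ and $\|B\|_F^2/\|B\|^2$.
We write $k$ and $k_{\min}$ for the larger and smaller of $k_A,k_B$, and $d$ and
$d_{\min}$ for the larger and smaller of $d_A,d_B$.

Hsu, Kakade, and Zhang~\cite{HKZ12} analyzed a scheme of
Sarl\'os~\cite{Sar06} that rotates $A$ and $B$ at random and then samples $n$
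pairs of columns.
Their theorem gives~\eqref{eq:goal} with
$n = O((k+\log(m/\delta))\log(2k/\delta)/\veps^2)$, and the estimate is formed
from $d_Ad_Bn$ scalar products.
In that scheme, all entries of the output use the same $n$ columns, so their
errors are correlated.
We give different entries independent samples, which spreads the error over many
directions and reduces its spectral norm.

The scheme has two integer parameters, $s \geq 2d$ and $r \geq 1$.
Discard any zero rows, and let $A_i$ and $B_j$ denote the remaining rows.
Divide $s$ \emph{slots} among the rows of $A$, and another $s$ among the rows of
$B$, so that $A_i$ and $B_j$ own
\[
p_i \geq \frac{s\|A_i\|^2}{2\|A\|_F^2}
\qquad\text{and}\qquad
q_j \geq \frac{s\|B_j\|^2}{2\|B\|_F^2}
\]
slots, respectively.
This is possible because rounding up uses at most $s/2+d \leq s$ slots on each
side.
Take $r$ independent uniformly random perfect matchings between the two sets of
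slots.
For each of the $rs$ edges independently, let $A_i$ and $B_j$ be the owners of
its ends, draw one column index $l$ with probability
\[
\pi_{ij}(l) := \frac12\biggl( \frac{A_{il}^2}{\|A_i\|^2} +
\frac{B_{jl}^2}{\|B_j\|^2} \biggr) ,
\qquad\text{and add}\qquad
\frac{s}{r p_i q_j}\cdot\frac{A_{il}B_{jl}}{\pi_{ij}(l)}
\]
to entry $(i,j)$ of an initially zero matrix $\wh{AB^\t}$.
The result is an unbiased estimator built from $N := rs$ products.
With an alias table for each row and constant-time access to entries, it is
computed as a sparse matrix in $O(\nnz(A)+\nnz(B)+N)$ operations, where $\nnz$
counts nonzero entries.
By Theorem~\ref{thm:main}, guarantee~\eqref{eq:goal} holds with
\begin{equation} \label{eq:N}
N = O\biggl( \frac{(d+\log(1/\delta))\,k_Ak_B}{\veps^2} \biggr) ,
\end{equation}
provided that the matchings satisfy a condition that does not involve $A$ or
$B$.
Random matchings satisfy it with probability at least $1-s^{-10}$.

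For fixed $\delta$, this is the cost of the scheme in~\cite{HKZ12} with $n$ of
order $(k_{\min}/d_{\min})\,k/\veps^2$.
Theorem~\ref{thm:block} gives an oblivious version, based on random rotation and
uniform sampling of blocks.
Up to logarithmic factors, its products cost $dk\,k_{\min}^{\omega-2}/\veps^2$
operations, where $\omega$ is any admissible exponent for matrix multiplication.
Theorem~\ref{thm:lower} shows, for $d_A=d_B$, that~\eqref{eq:N} is optimal in all
its parameters within a class of schemes that contains ours and that
of~\cite{HKZ12}.

The best possible size for an oblivious column sketch is
$n = \Theta((k+\log(1/\delta))/\veps^2)$, by Cohen, Nelson, and
Woodruff~\cite{CNW16} and the lower bound of~\cite{NN14}.
Recent work obtains subspace embeddings of optimal dimension from sparse or fast
transforms~\cite{CDD24,Hei26,Yan26}.
For every $\delta$, the count~\eqref{eq:N} is smaller than $d_Ad_Bn$ at this
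optimal $n$ by a factor of order at least $d_{\min}/k_{\min}$.
Our output is an explicit matrix, however, and does not replace a sketch when a
low-rank factorization is wanted.
The co-occurring directions algorithm~\cite{MMG17} produces such a factorization
deterministically, in $O(dm\sqrt{k_Ak_B}/\veps)$ operations.

Entry sampling has also been used for this problem.
Drineas, Kannan, and Mahoney~\cite{DKM06} sparsify $A$ and $B$ separately by the
method of~\cite{AM07}.
For square matrices, this calls for about $dk_A/\veps^2$ and $dk_B/\veps^2$
entries, which leaves $dk_Ak_B/\veps^4$ products when those entries are evenly
spread.
For instance, take $d\times d$ matrices with $k_A=k_B=1/\veps=d^{1/4}$.
With classical multiplication, an optimal sketch costs order $d^{11/4}$
operations and the methods of~\cite{MMG17,DKM06} cost order $d^{5/2}$, whereas
our scheme costs $O(d^2)$.

The closest algorithms to ours are those of~\cite{BJS15,WBSD16} for low-rank
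approximation of a product.
They select entries of $AB^\t$ according to row norms, and compute each one
exactly or from a shared sketch.
Our point is that one independent product per selection is enough.
Sampling single products goes back to~\cite{CL99}, with entrywise guarantees, and
rotation followed by computing a subset of the entries is analyzed in the
Frobenius norm in~\cite{UW26}.
We also borrow length-squared estimation of inner products~\cite{FKV04,Tan19},
expander sampling patterns from matrix completion~\cite{HSS14,BJ14}, and the
argument of Kahn and Szemer\'edi for random regular graphs~\cite{FKS89,FO05}.

\section{Analysis}

Let $[s] := \{1,\dotsc,s\}$, let $J$ be the $s\times s$ all-ones matrix, and let
$\langle\cdot,\cdot\rangle$ be the entrywise inner product of matrices.
Let $G$ be the sum of the permutation matrices of the $r$ matchings, so $G_{uv}$
is the number of edges between slots $u$ and $v$.

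\begin{theorem} \label{thm:main}
There is an absolute constant $C$ with the following property.
For all $s \geq 2d$ and $r\geq1$, there is a set $\mathcal{G}_{s,r}$ of matrices,
depending only on $s$ and $r$, such that
$\Pr[G \in \mathcal{G}_{s,r}] \geq 1-s^{-10}$.
For every fixed $G \in \mathcal{G}_{s,r}$ and all $A$ and $B$, with probability
at least $1-e^{-s}$ over the column indices,
\[
\|\wh{AB^\t} - AB^\t\| \leq \frac{C\,\|A\|_F\|B\|_F}{\sqrt r} .
\]
In particular, for such $G$, the choices $s := 2d+\lceil\ln(1/\delta)\rceil$ and
$r := \lceil C^2k_Ak_B/\veps^2\rceil$ give~\eqref{eq:goal} and~\eqref{eq:N}.
\end{theorem}

The proof uses one parameter of $G$.
Fix a $1/4$-net $\mathcal{N}$ of the unit sphere in $\R^s$ with
$|\mathcal{N}| \leq 9^s$.
Then $\|M\| \leq 2\max_{x,y\in\mathcal{N}} x^\t My$ for every $s\times s$ matrix
$M$~\cite[Chapter 4]{Ver18}.
Set $\theta := s/\sqrt r$, and let $\gamma$ be the smallest number such that
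\begin{align}
\|G - (r/s)J\| & \leq \gamma\sqrt r , \label{eq:g1} \\
\sum_{u,v} G_{uv}\min\bigl\{ |x_uy_v|,\ \theta x_u^2y_v^2 \bigr\}
& \leq \gamma\sqrt r \quad\text{for all } x,y\in\mathcal{N} . \label{eq:g2}
\end{align}
Lemma~\ref{lem:error} controls the error through $\gamma$, and
Lemma~\ref{lem:graph} shows that $\gamma$ is bounded for most $G$.

\begin{lemma} \label{lem:error}
For fixed $G$, with probability at least $1-e^{-s}$,
\[
\|\wh{AB^\t} - AB^\t\| \leq \frac{(10\gamma+48)\,\|A\|_F\|B\|_F}{\sqrt r} .
\]
\end{lemma}
\begin{proof}
By homogeneity, assume $\|A\|_F=\|B\|_F=1$.
Define $U \in \R^{s\times d_A}$ by $U_{ui} := p_i^{-1/2}$ if $A_i$ owns slot $u$,
and $U_{ui} := 0$ otherwise.
Define $V \in \R^{s\times d_B}$ in the same way for $B$.
Both have orthonormal columns.
Put $X := UA$ and $Y := VB$.
Then $AB^\t = U^\t XY^\t V$, and every row of $X$ and of $Y$ has squared norm at
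most $2/s$.

For an edge $f=(u,v)$ with owners $A_i,B_j$ and sampled index $l$, set
$\xi_f := A_{il}B_{jl}/(\sqrt{p_iq_j}\,\pi_{ij}(l))$.
Then $\E\xi_f = (XY^\t)_{uv}$.
Since $\pi_{ij}(l) \geq |A_{il}B_{jl}|/(\|A_i\|\|B_j\|)$, we also have
$|\xi_f| \leq 2/s$.
With $e_u$ denoting a coordinate vector, the estimator is
$U^\t (\frac sr\sum_f \xi_f e_ue_v^\t) V$.
Hence
\begin{equation} \label{eq:split}
\|\wh{AB^\t} - AB^\t\| \leq
\bigl\| M \circ (XY^\t) \bigr\| + \frac4r\|Z\| ,
\qquad M := \frac sr G - J , \quad Z := \sum_{f=(u,v)} \zeta_f\, e_ue_v^\t .
\end{equation}
Here $\circ$ is the entrywise product, and the variables
$\zeta_f := \frac s4(\xi_f - \E\xi_f)$ are independent, centered, and bounded by
$1$ in absolute value.

The first term is bounded by Schur's argument.
For unit vectors $x$ and $y$, Cauchy--Schwarz gives
\[
x^\t \bigl(M\circ(XY^\t)\bigr) y
= \sum_{l=1}^m (x\circ Xe_l)^\t M (y\circ Ye_l)
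\leq \|M\| \Bigl(\sum_u x_u^2\|X_u\|^2\Bigr)^{1/2}
\Bigl(\sum_v y_v^2\|Y_v\|^2\Bigr)^{1/2} .
\]
By~\eqref{eq:g1}, this is at most $(2/s)\|M\| \leq 2\gamma/\sqrt r$.

For the second term, boundedness and Hoeffding's lemma give
$\ln\E e^{t\zeta_f} \leq \min\{|t|,t^2\}$ for all real $t$.
So for $x,y\in\mathcal{N}$, inequality~\eqref{eq:g2} implies
\[
\E\exp(\theta\, x^\t Zy) \leq \exp(\theta\gamma\sqrt r) = e^{\gamma s} .
\]
By Markov's inequality, $x^\t Zy \leq (\gamma+6)\sqrt r$ for all
$x,y\in\mathcal{N}$, except with probability $81^se^{-6s} \leq e^{-s}$.
In that case $\|Z\| \leq 2(\gamma+6)\sqrt r$.
Substituting both bounds in~\eqref{eq:split} completes the proof.
\end{proof}

The next lemma is a form of the Kahn--Szemer\'edi estimate~\cite{FKS89,FO05}.
We include a proof that covers all $s$ and $r$ and also yields~\eqref{eq:g2}.

\begin{lemma} \label{lem:graph}
There is an absolute constant $C_0$ such that
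$\Pr[\gamma > C_0] \leq s^{-10}$.
\end{lemma}
\begin{proof}
The permanent inequality of Carlen, Lieb, and Loss~\cite{CLL06} states that, for
a real $s\times s$ matrix $F$ and a uniformly random permutation $\sigma$,
\[
\E \prod_u F_{u,\sigma(u)} \leq
\prod_u \Bigl( \frac1s\sum_v F_{uv}^2 \Bigr)^{1/2} .
\]
Applying it to each matching with $F_{uv} = e^{Q_{uv}}$ shows that, for every
real matrix $Q$,
\begin{equation} \label{eq:mgf}
\E\exp\langle G,Q\rangle \leq
\exp\Bigl( \frac{r}{2s}\sum_{u,v}(e^{2Q_{uv}}-1) \Bigr) .
\end{equation}
Given $x,y\in\mathcal{N}$, call $(u,v)$ \emph{light} if $\theta|x_uy_v| \leq 1$,
and \emph{heavy} otherwise.

\emph{Light pairs.}
Let $Q$ vanish on heavy pairs, and on light pairs let it be given either by
$\theta x_uy_v/2$ or by $\theta^2x_u^2y_v^2/2$.
For both choices, $|Q_{uv}| \leq 1/2$ and $\|Q\|_F^2 \leq \theta^2/4$.
Since $e^t-1 \leq t+t^2$ on $[-1,1]$, inequality~\eqref{eq:mgf} gives
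$\E\exp\langle G-(r/s)J,Q\rangle \leq e^{s/2}$.
Thus $\langle G-(r/s)J,Q\rangle \leq 16s$ for both choices and all
$x,y\in\mathcal{N}$, except with probability
$2\cdot81^se^{s/2-16s} \leq s^{-10}/2$.
Multiplying by $2/\theta$ and using $\theta r/s = \sqrt r$, we obtain
\begin{equation} \label{eq:light}
\sum_{\text{light}} \Bigl(G_{uv}-\frac rs\Bigr)x_uy_v \leq 32\sqrt r
\qquad\text{and}\qquad
\sum_{\text{light}} G_{uv}\,\theta x_u^2y_v^2 \leq 33\sqrt r .
\end{equation}

\emph{Edge counts.}
For nonempty $S,T\subseteq[s]$, let $G(S,T) := \sum_{u\in S,v\in T}G_{uv}$ and
$j := \max\{|S|,|T|\}$.
We claim that, except with probability $s^{-10}/2$, all such $S$ and $T$ satisfy
\begin{equation} \label{eq:disc}
G(S,T) \leq \min_{R>1}\ \frac{R\,r|S||T|/s + 26\,j\ln(es/j)}{\ln R} .
\end{equation}
Indeed, take the minimizing $R$, and let $Q$ equal $\frac12\ln R$ on $S\times T$
and zero elsewhere.
By~\eqref{eq:mgf} and Markov's inequality, \eqref{eq:disc} fails for this pair
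with probability at most $(es/j)^{-13j}$.
There are at most $(es/j)^{2j}$ pairs for each $j\in[s]$, and
$(es/j)^j \geq es$.
The total failure probability is therefore at most
$s(es)^{-11} \leq s^{-10}/2$.

\emph{Heavy pairs.}
Assume~\eqref{eq:disc} for all $S$ and $T$.
For integers $a$ and $b$, define
\begin{align*}
S_a & := \{u : 2^a \leq \sqrt s\,|x_u| < 2^{a+1}\} , &
\alpha_a & := 4^a|S_a|/s , &
z & := 2^{a+b+3}/\sqrt r , \\
T_b & := \{v : 2^b \leq \sqrt s\,|y_v| < 2^{b+1}\} , &
\beta_b & := 4^b|T_b|/s , &
w & := 2^{b-a}\sqrt r .
\end{align*}
Then $\sum_a\alpha_a \leq 1$ and $\sum_b\beta_b \leq 1$.
The set $S_a\times T_b$ contains a heavy pair only if $z>2$, so
\[
\sum_{\text{heavy}} G_{uv}|x_uy_v| \leq 4\sqrt r\sum_{a,b\,:\,z>2}\tau_{ab} ,
\qquad
\tau_{ab} := \frac{2^{a+b}\,G(S_a,T_b)}{s\sqrt r} .
\]
By symmetry, it suffices to bound the terms with $0<|S_a|\leq|T_b|$.
If $w\leq1$, then $G(S_a,T_b) \leq r|S_a|$ gives $\tau_{ab} \leq w\alpha_a$.
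Summing first over $b$, these terms total at most $2$.

If $w>1$, use~\eqref{eq:disc} with $R := \sqrt z/\beta_b$.
Here $\ln R > 1/3$ and $es/|T_b| = ezw/(8\beta_b) \leq R^2w$, so
\[
\tau_{ab} \leq \frac{8\alpha_a\beta_b}{z}\cdot\frac{R}{\ln R}
+ \frac{26\beta_b}{w}\cdot\frac{\ln(R^2w)}{\ln R}
\leq \frac{24\alpha_a}{\sqrt z} + 26\beta_b\,\frac{2+3\ln w}{w} .
\]
For fixed $a$, the values $z>2$ form a geometric progression of ratio $2$.
For fixed $b$, so do the values $w>1$.
Hence both terms have bounded sums, and
$\sum_{\text{heavy}}G_{uv}|x_uy_v| \leq C_1\sqrt r$ for an absolute constant
$C_1$.

Finally, $(r/s)\sum_{\text{heavy}}|x_uy_v| \leq (r/s)\theta\sum_{u,v}x_u^2y_v^2
= \sqrt r$.
Together with~\eqref{eq:light}, these bounds give~\eqref{eq:g2} with constant
$33+C_1$, and~\eqref{eq:g1} with constant $C_0 := 2(33+C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal{G}_{s,r}$ consist of the sums of $r$ permutation matrices for which
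$\gamma \leq C_0$.
Lemmas~\ref{lem:error} and~\ref{lem:graph} give the two probability bounds, with
$C := 10C_0+48$.
The last assertion follows from
$\|A\|_F\|B\|_F \leq \sqrt{k_Ak_B}\,\|A\|\|B\|$.
\end{proof}

We do not have an explicit member of $\mathcal{G}_{s,r}$ for all $s$ and $r$.
Drawing fresh matchings adds at most $s^{-10}$ to the failure probability, so a
stored $G$ is needed for~\eqref{eq:N} only when $\delta$ is of this order or
smaller.
Fresh matchings also give a bound for every $\delta$.
When $\|A\|_F=\|B\|_F=1$, each matching with its column indices contributes a
matrix of norm at most $2/r$.
By the bounded differences inequality, the error deviates from its mean by more
than $t$ with probability at most $2e^{-rt^2/8}$.
Its median is at most $C/\sqrt r$ by Theorem~\ref{thm:main}.
Taking $s=2d$ therefore gives~\eqref{eq:goal} with
$N = O(dk_Ak_B\log(2/\delta)/\veps^2)$, which still improves on~\cite{HKZ12}.

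\section{Rotation and block sampling}

After a random rotation, products can be sampled in blocks, and each block can be
handled by fast matrix multiplication.
Pad with zeros so that $d_A$, $d_B$, and $m$ are powers of two.
Let $\Theta := \frac1{\sqrt m}DHP$, where $D$ is a diagonal matrix of independent
random signs, $H\in\{\pm1\}^{m\times m}$ is the Walsh--Hadamard matrix, and $P$
is an independent uniformly random permutation matrix.
Let $\Theta_A$ and $\Theta_B$ be independent matrices of the same kind, of orders
$d_A$ and $d_B$.

For a power of two $b$, cut $\tl A := \Theta_A^\t A\Theta$ and
$\tl B := \Theta_B^\t B\Theta$ into $b\times b$ blocks $\tl A_{[il]}$ and
$\tl B_{[jl]}$.
Draw a uniformly random triple $(i,j,l)$ of block indices.
Let $X \in \R^{d_A\times d_B}$ equal
$(d_Ad_Bm/b^3)\,\tl A_{[il]}\tl B_{[jl]}^\t$ in block $(i,j)$ and zero elsewhere.
With independent copies $X_1,\dotsc,X_T$ of $X$ (for the same rotations), set
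\[
\wh{AB^\t} := \Theta_A\Bigl( \frac1T\sum_{t=1}^T X_t \Bigr)\Theta_B^\t .
\]

\begin{theorem} \label{thm:block}
Let $\bar d := \max\{d,m\}$ and $\ell := \ln(10\bar d^{\,3}/\delta)$.
If $\ell^2 \leq b \leq k_{\min}$ and
\[
T \geq \frac{2^{14}\,\ell^3\,d\,k_Ak_B}{b^3\veps^2} ,
\]
then the block estimator satisfies~\eqref{eq:goal}.
Consequently, if $b\times b$ matrices can be multiplied in $O(b^\omega)$
operations, where $2\leq\omega\leq3$, then for all $k_A$ and $k_B$,
guarantee~\eqref{eq:goal} is achieved in
\[
O\Bigl( \bigl((d_A+d_B)m + d_Ad_B\bigr)\log(2\bar d)
+ \ell^3\,d\,k\,k_{\min}^{\omega-2}/\veps^2 \Bigr)
\]
operations.
\end{theorem}

Multiplying sketches with $k/\veps^2$ columns by square blocks, with the same
exponent, costs at least order $dk\,d_{\min}^{\omega-2}/\veps^2$.
The theorem replaces $d_{\min}$ by $k_{\min}$, at the price of the factor
$\ell^3$.
For $d\times d$ matrices and fixed $\veps$ and $\delta$, the total is
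$O(d^2\log^3 d)$ whenever $k \leq d^{1/(\omega-1)}$.
This covers $k \leq d^{0.72}$ with $\omega=2.372$~\cite{ADV25}.
The exponent $9/4$ announced in~\cite{Ope26} would extend the range to $d^{c}$
for every $c<4/5$.

The proof needs a bound on the norms of the blocks.
For any matrix $Z$, define $\nu(Z) := \max\{ \|Z\|_F^2,\ (b/\ell)\|Z\|^2 \}$.

\begin{lemma} \label{lem:block}
Assume $\ell^2 \leq b \leq m$.
Let $Z\in\R^{p\times m}$, and let $\Theta'$ consist of $b$ prescribed columns of
$\Theta$.
Then
\[
\Pr\bigl[ \nu(Z\Theta') > 8(b/m)\,\nu(Z) \bigr] \leq (m+p)e^{-\ell} .
\]
\end{lemma}
\begin{proof}
We may assume $Z\neq0$.
As in~\cite[Lemma 2]{HKZ12}, the tail inequality for quadratic
forms~\cite{HKZ12q} shows that each column of $ZDH$ has squared norm at most
\[
\|Z\|_F^2 + 2\|Z\|_F\|Z\|\sqrt\ell + 2\|Z\|^2\ell \leq 5\nu(Z) ,
\]
except with probability $e^{-\ell}$.
Fix $D$ for which this holds for all $m$ columns.
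Then $\|Z\Theta'\|_F^2 \leq 5(b/m)\nu(Z)$.

Given $D$, the matrix $(Z\Theta')(Z\Theta')^\t$ is a sum of $b$ positive
semidefinite matrices sampled without replacement.
Each has norm at most $R := 5\nu(Z)/m$, and the mean of the sum has norm
$\mu := (b/m)\|Z\|^2 \leq \ell\nu(Z)/m$.
The matrix Chernoff bound for such sums~\cite[Theorem 2.2]{Tro11} gives
$\Pr[\|Z\Theta'\|^2 \geq y] \leq p\,(e\mu/y)^{y/R}$ for $y\geq\mu$.
At $y := 8\ell\nu(Z)/m \geq e^2\mu$, this is at most $pe^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Assume $\|A\|=\|B\|=1$, so that $\nu(A) \leq k_A$ and $\nu(B) \leq k_B$.
Apply Lemma~\ref{lem:block} to $A$ and each column block $\Theta'$ of $\Theta$.
Conditionally on $\Theta$, apply it again to each $(A\Theta')^\t$ and each column
block of $\Theta_A$.
Do the same for $B$.
These are at most $4\bar d^{\,2}$ applications, each failing with probability at
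most $2\bar d e^{-\ell}$.
If all succeed, then for all $i,j,l$,
\[
\|\tl A_{[il]}\|^2 \leq \frac{64\,\ell\,b\,k_A}{d_Am}
\qquad\text{and}\qquad
\|\tl B_{[jl]}\|^2 \leq \frac{64\,\ell\,b\,k_B}{d_Bm} .
\]
Fix such rotations.
Then $\E X = \tl A\tl B^\t = \Theta_A^\t AB^\t\Theta_B$, and
$\|X\| \leq K := 64\ell\sqrt{d_Ad_Bk_Ak_B}/b^2$.
Each of $XX^\t$ and $X^\t X$ is supported on one uniformly random diagonal block,
so
\[
\max\bigl\{ \|\E XX^\t\|,\ \|\E X^\t X\| \bigr\}
\leq \frac{K^2b}{d_{\min}} = \frac{2^{12}\ell^2dk_Ak_B}{b^3} =: v .
\]
Also $K\leq v$, because $b \leq k_{\min}$.
The matrix Bernstein inequality~\cite[Corollary 6.2.1]{Tro15} bounds the
probability of an error larger than $\veps$ by
\[
(d_A+d_B)\exp\Bigl( -\frac{T\veps^2/2}{v+2K\veps/3} \Bigr)
\leq 2d\exp\Bigl(-\frac{T\veps^2}{4v}\Bigr) \leq 2de^{-\ell} .
\]
The total failure probability is at most
$10\bar d^{\,3}e^{-\ell} = \delta$.

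The rotations account for the first term of the operation count.
If $k_{\min} \geq 2\ell^2$, take $b\in(k_{\min}/2,k_{\min}]$ and the smallest
permitted $T$; then $O(Tb^\omega)$ is the second term.
Otherwise, use the scheme of Theorem~\ref{thm:main} with fresh matchings.
It needs $O(\ell dk_Ak_B/\veps^2) = O(\ell^3dk/\veps^2)$ products.
\end{proof}

\section{Lower bound}

A \emph{bilinear scheme with $N$ products} is one whose output is
\[
\wh{AB^\t} = \sum_{t=1}^N \langle U_t,A\rangle\,\langle V_t,B\rangle\,W_t ,
\]
where the joint law of the random matrices $(U_t,V_t,W_t)_{t\leq N}$ depends on
$A$ and $B$ only through the absolute values of their entries.
Linear operations are free in this model.
We call the scheme \emph{classical} if every $U_t$ and $V_t$ has rank at most
one.

The scheme of Theorem~\ref{thm:main} is classical.
So is any oblivious column sketch, or sampling by column norms, followed by the
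usual multiplication algorithm.
Strassen-type algorithms are bilinear but need not be classical.
Algorithms that adapt to the singular vectors of the input are outside the model.

\begin{theorem} \label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Let $1 \leq k_B \leq k_A \leq d$ be integers with $k_A\geq2$, let
$\veps,\delta\in(0,c)$, and let $m \geq (k_A+\ln(1/\delta))/\veps^2$.
Suppose a bilinear scheme with $N$ products satisfies~\eqref{eq:goal} for all
$A,B\in\R^{d\times m}$ with stable ranks at most $k_A$ and $k_B$.
Then $N \geq c\,dk_A/\veps^2$.
If the scheme is classical, then
\[
N \geq c\,\frac{(d+\ln(1/\delta))\,k_Ak_B}{\veps^2} .
\]
\end{theorem}

Thus~\eqref{eq:N} is optimal for classical schemes.
The number of products in Theorem~\ref{thm:block} is within a factor
$O(\ell^3k_{\min}^{\omega-2})$ of the optimum over all bilinear schemes.
Both lower bounds come from the following rank argument.

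\begin{lemma} \label{lem:rank}
Let $A_0\in\{\pm1\}^{d_1\times m_0}$ and $B_0\in\{\pm1\}^{d_2\times m_0}$ have
independent uniform entries.
Fix $N \leq d_1d_2m_0/2$ triples $(U_t,V_t,W_t)$ in which each $V_t$ has rank at
most one, and let
$E := A_0B_0^\t - \sum_t\langle U_t,A_0\rangle\langle V_t,B_0\rangle W_t$.
Write $E_{ij} = \sum_{l=1}^{m_0}f_{ijl}$, where $f_{ijl}$ collects the monomials
that involve column $l$ of $B_0$.
Then $\E f_{ijl}^2 \geq 1/4$ for at least a third of the triples $(i,j,l)$.
\end{lemma}
\begin{proof}
Write $V_t = g_th_t^\t$, and define a square matrix $\Phi$ of order $d_1d_2m_0$
by
\[
\Phi_{(i,j,l),(i',j',l')} :=
\sum_{t=1}^N (W_t)_{ij}(h_t)_l\cdot(U_t)_{i'l'}(g_t)_{j'} .
\]
Its rank is at most $N$, and
\[
f_{ijl} = \sum_{i',j',l'} (I-\Phi)_{(i,j,l),(i',j',l')}\,
(A_0)_{i'l'}(B_0)_{j'l} .
\]
The monomials are orthonormal, so $\E f_{ijl}^2$ is the squared norm of row
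$(i,j,l)$ of $I-\Phi$.
Let $\Pi$ be the orthogonal projection onto $\ker\Phi$.
Since $(I-\Phi)\Pi=\Pi$, this squared norm is at least that of the same row of
$\Pi$, which equals the corresponding diagonal entry of $\Pi$.
These diagonal entries lie in $[0,1]$ and have average at least $1/2$.
Hence at least a third of them are at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use three standard facts.
\begin{enumerate}
\item A polynomial $f$ of degree at most two in independent signs satisfies
$\|f\|_{L_4} \leq 3\|f\|_{L_2}$~\cite[Chapter 9]{OD14}.
By H\"older's inequality, it also satisfies $\|f\|_{L_2} \leq 9\|f\|_{L_1}$.
\item If $Y\geq0$ and $\|Y\|_{L_2} \leq 9\,\E Y$, then
$\Pr[Y \geq \E Y/2] \geq 1/324$, by the Paley--Zygmund inequality.
\item For an absolute constant $C_2$, a random $p\times q$ sign matrix has
squared norm at most $C_2\max\{p,q\}$, except with probability
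$1/2000$~\cite[Theorem 4.4.5]{Ver18}.
\end{enumerate}
The inputs below contain random sign matrices $A_0$ and $B_0$ in their upper left
corners, and all their other entries are fixed.
The absolute values of the entries are then deterministic, so the coefficients of
the scheme are independent of the signs.
We condition on the coefficients and restrict them to these corners.
The constants $c_1,c_2$ are chosen small in terms of $C_2$, and then $c$ is
chosen small in terms of all three.

\emph{Dependence on $d$.}
Take $d_1 := d$ and $m_0 := \lfloor c_1k_A/\veps^2\rfloor$, so that
$k_A \leq m_0 < m$.
Take $d_2 := k_B$ for a classical scheme, and $d_2 := 1$ otherwise.
In both cases the restricted matrices $V_t$ have rank at most one.
Let $B$ be $B_0$ padded with zeros.
Let $A$ be $A_0$ followed by the column $\lambda e_1$ and then by zeros, where
$\lambda^2 := dm_0/(k_A-1)$.
Since $\|A\|_F^2 = k_A\lambda^2 \leq k_A\|A\|^2$ and $B$ has rank at most $d_2$,
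these inputs are admissible.

Suppose $N \leq dd_2m_0/2$.
Let $Y$ be the squared Frobenius norm of the first $d_2$ columns of the error.
The extra column of $A$ contributes only terms of degree one in the signs, and
these are orthogonal to the bilinear terms.
So Lemma~\ref{lem:rank} gives $\E Y \geq dd_2m_0/12$.
Fact 1 and the triangle inequality give $\|Y\|_{L_2} \leq 9\,\E Y$.
Hence, with probability at least $1/324$,
\[
\|\wh{AB^\t}-AB^\t\|^2 \geq Y/d_2 \geq dm_0/24 .
\]
On the other hand, $\max\{d,m_0\} \leq dm_0/k_A$ and $d_2 \leq m_0$.
By Fact 3, except with probability $1/1000$,
\[
\veps^2\|A\|^2\|B\|^2 \leq \veps^2\cdot\frac{(C_2+2)dm_0}{k_A}\cdot C_2m_0
\leq c_1C_2(C_2+2)\,dm_0 < dm_0/24 .
\]
The scheme thus fails with probability at least
$1/324-1/1000 > 1/500 > \delta$, a contradiction.
Therefore $N > dd_2m_0/2$.
This proves the first claim, and also the second when $\ln(1/\delta) < d$.

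\emph{Dependence on $\delta$.}
Now let the scheme be classical, and assume
$h := \lfloor\ln(1/\delta)\rfloor \geq d$.
Take $d_1 := k_A$, $d_2 := k_B$, and $m_0 := 3h\lfloor c_2/\veps^2\rfloor$, so
that $k_A \leq m_0 \leq m$.
Let $A$ and $B$ be $A_0$ and $B_0$ padded with zeros; their ranks are at most
$k_A$ and $k_B$.

Suppose $N \leq k_Ak_Bm_0/2$.
By Lemma~\ref{lem:rank}, some pair $(i,j)$ has at least $m_0/3$ indices $l$ with
$\E f_{ijl}^2 \geq 1/4$.
Partition $[m_0]$ into $h$ groups, each containing at least $m_0/(3h)$ of these
indices, and let $F_g$ be the sum of $f_{ijl}$ over group $g$.
By orthogonality, $\E F_g^2 \geq m_0/(12h)$.
By Fact 1, the variable $Y := \sum_g|F_g|$ satisfies
$\E Y \geq \frac19\sqrt{hm_0/12}$ and $\|Y\|_{L_2} \leq 9\,\E Y$.
Facts 2 and 3 show that the event
\[
Y \geq \sqrt{hm_0}/63 \qquad\text{and}\qquad \|A\|\|B\| \leq C_2m_0
\]
has probability at least $1/500$.

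Negating the columns of $B_0$ in group $g$ preserves both the law of the input
and this event.
It negates $F_g$ and leaves the other group sums unchanged.
So with probability at least $2^{-h}/500$, the event holds and every $F_g$ is
nonnegative.
In that case, since $m_0 \leq 3c_2h/\veps^2$,
\[
\|\wh{AB^\t}-AB^\t\| \geq E_{ij} = Y \geq \sqrt{hm_0}/63 > \veps C_2m_0
\geq \veps\|A\|\|B\| .
\]
For $\delta<c$ we have $2^{-h}/500 \geq \delta^{\ln2}/500 > \delta$, again a
contradiction.
Hence $N > k_Ak_Bm_0/2$, which proves the second claim in the remaining case.
\end{proof}

\begin{thebibliography}{WBSD16}
\small

\bibitem[ADV+25]{ADV25}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
More asymmetry yields faster matrix multiplication. In \emph{SODA}, 2025.

\bibitem[AM07]{AM07}
D.~Achlioptas and F.~McSherry.
Fast computation of low-rank matrix approximations. \emph{J. ACM}, 54(2), 2007.

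\bibitem[BJ14]{BJ14}
S.~Bhojanapalli and P.~Jain.
Universal matrix completion. In \emph{ICML}, 2014.

\bibitem[BJS15]{BJS15}
S.~Bhojanapalli, P.~Jain, and S.~Sanghavi.
Tighter low-rank approximation via sampling the leveraged element.
In \emph{SODA}, 2015.

\bibitem[CDD24]{CDD24}
S.~Chenakkod, M.~Derezi\'nski, and X.~Dong.
Optimal oblivious subspace embeddings with near-optimal sparsity.
arXiv:2411.08773, 2024.

\bibitem[CL99]{CL99}
E.~Cohen and D.~D. Lewis.
Approximating matrix multiplication for pattern recognition tasks.
\emph{J. Algorithms}, 30(2), 1999.

\bibitem[CLL06]{CLL06}
E.~Carlen, E.~H. Lieb, and M.~Loss.
An inequality of Hadamard type for permanents.
\emph{Methods Appl. Anal.}, 13(1), 2006.

\bibitem[CNW16]{CNW16}
M.~B. Cohen, J.~Nelson, and D.~P. Woodruff.
Optimal approximate matrix product in terms of stable rank.
In \emph{ICALP}, 2016. arXiv:1507.02268.

\bibitem[DKM06]{DKM06}
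P.~Drineas, R.~Kannan, and M.~W. Mahoney.
Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication.
\emph{SIAM J. Comput.}, 36(1), 2006.

\bibitem[FKS89]{FKS89}
J.~Friedman, J.~Kahn, and E.~Szemer\'edi.
On the second eigenvalue of random regular graphs. In \emph{STOC}, 1989.

\bibitem[FKV04]{FKV04}
A.~Frieze, R.~Kannan, and S.~Vempala.
Fast Monte-Carlo algorithms for finding low-rank approximations.
\emph{J. ACM}, 51(6), 2004.

\bibitem[FO05]{FO05}
U.~Feige and E.~Ofek.
Spectral techniques applied to sparse random graphs.
\emph{Random Structures Algorithms}, 27(2), 2005.

\bibitem[Hei26]{Hei26}
D.~Heidary.
SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

\bibitem[HKZ12a]{HKZ12}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Analysis of a randomized approximation scheme for matrix multiplication.
arXiv:1211.5414, 2012.

\bibitem[HKZ12b]{HKZ12q}
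D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electron. Commun. Probab.}, 17, 2012.

\bibitem[HSS14]{HSS14}
E.~Heiman, G.~Schechtman, and A.~Shraibman.
Deterministic algorithms for matrix completion.
\emph{Random Structures Algorithms}, 45(2), 2014.

\bibitem[MMG17]{MMG17}
Y.~Mroueh, E.~Marcheret, and V.~Goel.
Co-occurring directions sketching for approximate matrix multiply.
In \emph{AISTATS}, 2017.

\bibitem[NN14]{NN14}
J.~Nelson and H.~L. Nguyen.
Lower bounds for oblivious subspace embeddings. In \emph{ICALP}, 2014.

\bibitem[O'D14]{OD14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Ope26]{Ope26}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Sar06]{Sar06}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
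In \emph{FOCS}, 2006.

\bibitem[Tan19]{Tan19}
E.~Tang.
A quantum-inspired classical algorithm for recommendation systems.
In \emph{STOC}, 2019.

\bibitem[Tro11]{Tro11}
J.~A. Tropp.
Improved analysis of the subsampled randomized Hadamard transform.
\emph{Adv. Adapt. Data Anal.}, 3, 2011. arXiv:1011.1595.

\bibitem[Tro15]{Tro15}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8, 2015. arXiv:1501.01571.

\bibitem[UW26]{UW26}
Y.~Uffenheimer and O.~Weinstein.
Improved sparse recovery for approximate matrix multiplication.
arXiv:2602.04386, 2026.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[WBSD16]{WBSD16}
S.~Wu, S.~Bhojanapalli, S.~Sanghavi, and A.~G. Dimakis.
Single pass PCA of matrix products. In \emph{NIPS}, 2016.

\bibitem[Yan26]{Yan26}
Y.~Yang.
Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.

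\end{thebibliography}

\end{document}
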